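# ROBUST BUCKETED AGGREGATION FROM A FEW SUMS WITH PROVABLE LENGTH BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure aggregation is cheap when the servers only have to add client messages. To locate a value among $b$ buckets, the mean uses one number per client and survives a fraction of about $1/b$ of faulty clients, while the bucketed median uses $b$ numbers and survives any minority. We ask how many numbers must be summed to survive a fraction $\alpha\le 1/4$. We show that the answer is governed by the ratio $L=\lceil\log b/\log(1/\alpha)\rceil$: $O(L^3)$ numbers suffice, and $L^{2-o(1)}$ are necessary. In particular, a constant number of sums tolerates a fraction $b^{-0.01}$ of faults, whereas power sums of any fixed degree tolerate only $O(1/b)$. Two sums already beat the mean by a power of $b$. Decoding takes $\lceil\log_2 b\rceil$ secure comparisons and reveals only the output. The results extend the known bounds on the approximate rank of the greater-than matrix from constant margin to every margin.

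## 1 INTRODUCTION

Federated learning systems often hide client updates by secret sharing them between two servers. Adding shares costs almost nothing, but comparing them is expensive, which makes robust aggregation difficult. The paper *Scalable Robust Federated Learning with Provable Security Guarantees* (henceforth SRFL) avoids pairwise comparisons by bucketing. For each model coordinate, a client shares a unit vector indicating which of $b$ buckets contains its update. The servers add these vectors and find the median bucket.

This design ties the length of a message to its resolution. The convergence theorem of SRFL asks for $b$ at least proportional to the model dimension, and each bucket adds one number to every message. Ordinary averaging sends a single number at any resolution, but it is fragile. It is therefore natural to ask what lies between the two: **how robust can an aggregate be if it is computed from only $k$ sums?**

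We answer this question up to a polynomial, for all resolutions and all fault rates up to $1/4$. Write $L=\lceil\log b/\log(1/\alpha)\rceil$.

- **Short encodings.** A self-similar encoding with $O(L^3)$ small integers tolerates a fraction $\alpha$ of faults. Its length is constant whenever $\alpha$ is polynomially small in $b$.
- **A nearly quadratic lower bound.** Every encoding needs $\Omega(L^2/\log^8(2L))$ integers, whatever the decoder.
- **Two sums beat one.** One sum tolerates a fraction $O(1/b)$. An explicit pair of sums tolerates $\Omega(b^{-0.96})$.

We do not determine the exponent between 2 and 3. At constant $\alpha$ this gap is a known open problem about the greater-than matrix.

## 2 Related Work

Encodings whose sum determines a statistic are central to Prio (Corrigan-Gibbs & Boneh, 2017), from which SRFL takes its bucketing. Additive summaries for quantiles include deterministic hashing sketches of polylogarithmic length (Ganguly & Majumder, 2007) and moment sketches (Gan et al., 2018).

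The closest earlier results concern the approximate rank of the $b\times b$ greater-than matrix (Alon et al., 2013; Kashin et al., 2018). At constant error, which corresponds to constant $\alpha$, the best published bounds we know are $\Omega(\log^2 b)$ and $O(\log^3 b)$. Both arguments lose their force as $\alpha\to0$. The upper bound uses a random projection, whose dimension grows with $b$. The lower bound rests on Hilbert's inequality (Kwapień & Pełczyński, 1970; see also Srinivasan & Yehudayoff, 2023) and becomes $\Omega(\alpha^2\log^2b)$. For $\alpha\le1/\log b$ this leaves only the volume bound $\Omega(L)$.

Our geometric condition, that initial and final segments of a sequence have separated convex hulls, goes back to James (1972). Antonelli & Young (2024) construct vertical curves of unexpectedly large dimension in the Heisenberg group. Our two-sum encoding is an explicit form of that phenomenon, and the extra coordinate in our general encoding plays the role of the Heisenberg area. Logunov & Zakharov (2025) give a related fractal construction for unordered point-line pairs.

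Our lower bound borrows two ideas from work on the log-rank conjecture. The first is to find large rectangles by hyperplane rounding (Rothvoß, 2014, following Lovett, 2016). The second is that a zero rectangle lets one halve the rank (Nisan & Wigderson, 1995). Our rectangles are only approximately zero, so we replace rank by a Schatten quasi-norm.

## 3 Preliminaries

**Additive encodings.** Let $[b]=\{1,\dots,b\}$ with $b\ge2$, and let $0<\alpha\le1/4$. Model coordinates are treated separately, so we consider one of them. Client $i\in[n]$ holds a bucket index $x_i\in[b]$. An *encoding of length $k$* is a map $\phi:[b]\to\mathbb Z^k$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** An encoding is *$\alpha$-robust* if for every $n$ there is a decoder that maps $\sum_i\phi(x_i)$ to a bucket $y$ such that, for all inputs,
$$\min_{i\in H}x_i\le y\le\max_{i\in H}x_i\qquad\text{for every }H\subseteq[n]\text{ with }|H|\ge(1-\alpha)n.$$
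We write $k^*(b,\alpha)$ for the least length of such an encoding.

Like the mean and the histogram, the encoding must serve every $n$. This excludes packing many counters into the digits of one huge integer.

**Definition 2.** A map $\phi:[b]\to\mathbb R^k$ has *margin $\gamma$* if for each $t\in[b-1]$ there is a *test* $K(x,t)$, affine in $\phi(x)$, with
$$K(x,t)\in[\gamma,1]\ \text{ for }x>t,\qquad K(x,t)\in[-1,-\gamma]\ \text{ for }x\le t.$$

**Secure Multi-Party Computation.** As in SRFL, two servers hold additive shares over $\mathbb Z_{2^\ell}$. They evaluate public integer affine functions locally and call a secure comparison protocol (Rathee et al., 2020) to learn a sign.

## 4 Problem Description

### 4.1 Security Threat Model

We keep the model of SRFL. A semi-honest adversary corrupts any set of clients and at most one server. Up to $\alpha n$ clients are faulty: they may choose arbitrary buckets, with knowledge of all other inputs, but they encode them correctly. Clients who send malformed messages would require validity proofs, which we do not consider.

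### 4.2 Baseline solutions

Unit vectors give $k^*\le b$. Rounding the mean gives $k^*=1$ when $\alpha<1/(2(b-1))$.

A natural intermediate choice is $\phi(x)=(x,x^2,\dots,x^k)$. Its tests are polynomials of degree at most $k$ in $x/b$ that are bounded on the grid. For fixed $k$ and large $b$ their coefficients are bounded, so they change by $O(1/b)$ between adjacent buckets. By Proposition 6.1 below, power sums therefore tolerate only a fraction $O(1/b)$, like the mean.

## 5 Self-similar encoding based median computation

**Summary of the key idea.** Start with a short encoding that compares single digits. Write the bucket index with several digits and superpose their encodings in the same coordinates, using geometrically decreasing weights. The digits now interfere with one another. However, all interference involving a prefix shared by the two compared numbers can be cancelled by one extra coordinate. The first differing digit then dominates what remains.

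Set
$$\rho=\tfrac1{32},\qquad r=\max\{1,\lfloor\tfrac1{10}\log_2\tfrac1\alpha\rfloor\},\qquad m=\lceil\log_2(2b)/r\rceil .$$
Lemma D.1 provides vectors $u_a,v_a$ of dimension $O(m^3)$, for $0\le a<2^m$, such that $A(a,a')=\langle u_a,v_{a'}\rangle$ is antisymmetric and lies in $[1/2,1]$ when $a>a'$. For an integer $X$ with base-$2^m$ digits $X_0,\dots,X_{r-1}$, most significant first, define
$$u(X)=\sum_i\rho^iu_{X_i},\qquad v(X)=\sum_i\rho^iv_{X_i},\qquad z(X)=\sum_{j<i}\rho^{i+j}A(X_i,X_j).$$
Bucket $x$ is represented by $X=2x-1$, and threshold $t$ by $Y=2t$. The encoding and its tests are
$$\phi(x)=(u(X),z(X)),\qquad K(x,t)=\langle u(X),v(Y)\rangle-z(X)+z(Y).\tag{1}$$
Appendix A rounds both to integers, and Algorithm 1 uses the rounded versions.

---

**Algorithm 1** Aggregation of one coordinate

Each client $i$ secret shares $\phi(x_i)$ between the servers. The servers then do the following:

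1. Add the shares, and set $(\mathrm{lo},\mathrm{hi})=(1,b)$.
2. While $\mathrm{lo}<\mathrm{hi}$, let $t=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and securely test whether $\sum_iK(x_i,t)>0$. If so, set $\mathrm{lo}=t+1$. Otherwise set $\mathrm{hi}=t$.
3. Output bucket $\mathrm{lo}$.

---

**Complexity.** Each tested quantity is an affine function of the summed message. The servers make at most $\lceil\log_2b\rceil$ sequential secure comparisons per coordinate, on integers of $O(\log(nk/\alpha))$ bits.

## 6 Theoretical guarantees

### 6.1 Robustness and Length

The proofs for this subsection are in Appendices A–C. We first relate robustness to margin.

**Proposition 6.1.** *(a) Every $\alpha$-robust encoding has margin $\alpha/2$. (b) Every map $[b]\to\mathbb R^k$ with margin $2\alpha$ yields an $\alpha$-robust encoding of length $k$, decoded by Algorithm 1, with entries of magnitude at most $\lceil8k/\alpha\rceil$.*

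**Theorem 6.1** (Short encodings). *$k^*(b,\alpha)\le CL^3$.*

For $\alpha=b^{-\Theta(1)}$, the whole message has $O(\log b)$ bits. This is within a constant factor of sending the bucket index itself.

**Theorem 6.2** (Lower bound). *Let $\kappa\ge1000$. Let $W$ be a real antisymmetric $N\times N$ matrix of rank at most $\kappa$, with $0<\gamma\le W(x,y)\le1$ for all $x>y$. Then*
$$\ln N\le C\sqrt\kappa\,\ln^3\kappa\,\ln(\kappa/\gamma).$$
*Consequently, $k^*(b,\alpha)\ge cL^2/\ln^8(2L)$.*

Thus, for each sufficiently large fixed $k$ and all large $b$, the largest fraction of faults that $k$ sums can tolerate lies between
$$b^{-C/k^{1/3}}\qquad\text{and}\qquad b^{-c/(\sqrt k\,\ln^3k)}.$$
The gain over the mean starts at the smallest possible length.

**Theorem 6.3** (Two sums). *If $k^*(b,\alpha)=1$, then $\alpha\le2/(b-1)$. In contrast, $k^*(b,\,b^{-0.96}/120)\le2$.*

These results translate directly to gradient aggregation. Divide a range of length $B$ into $b$ equal buckets and output bucket midpoints. Suppose at least $(1-\alpha)n$ updates lie in this range and within $\epsilon$ of a target vector in $\ell_\infty$. By Definition 1, the aggregate is within $\epsilon+B/(2b)$ of the target. With $k\ge C$ numbers per coordinate, Theorem 6.1 makes the second term at most $B\alpha^{ck^{1/3}}$, whereas unit vectors give $B/(2k)$.

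### 6.2 Overview of Security Analysis

The output bucket determines the path of the binary search, and hence every opened bit. A simulator gives the corrupted server uniform shares for the honest clients. It reconstructs the opened bits from the output and runs the simulator of the comparison protocol on each one. By sequential composition, Algorithm 1 reveals nothing beyond its output.

## 7 Conclusion

The number of sums needed for a robust bucketed aggregate is between roughly the square and the cube of $\log b/\log(1/\alpha)$. Any lower-rank replacement for the digit matrix $A$ would improve the upper bound at every fault rate. Our output is a central quantile and need not be the exact median. The constants are large, and we report no experiments.

## References

- N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.
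- G. Antonelli, R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- H. Corrigan-Gibbs, D. Boneh. Prio: private, robust, and scalable computation of aggregate statistics. NSDI, 2017.
- E. Gan, J. Ding, K. S. Tai, V. Sharan, P. Bailis. Moment-based quantile sketches for efficient high cardinality aggregation queries. VLDB, 2018.
- S. Ganguly, A. Majumder. CR-precis: a deterministic summary structure for update data streams. ESCAPE, 2007.
- R. C. James. Some self-dual properties of normed linear spaces. Ann. of Math. Studies 69, 1972.
- B. Kashin, Yu. Malykhin, K. Ryutin. Kolmogorov width and approximate rank. Proc. Steklov Inst. Math., 2018.
- S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.
- A. Logunov, D. Zakharov. A fractal-like configuration of point-line pairs for the minimal distance problem. Preprint, 2025.
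- S. Lovett. Communication is bounded by root of rank. J. ACM, 2016.
- N. Nisan, A. Wigderson. On rank vs. communication complexity. Combinatorica, 1995.
- D. Rathee et al. CrypTFlow2: practical 2-party secure inference. CCS, 2020.
- T. Rothvoß. A direct proof for Lovett's bound on the communication complexity of low rank matrices. Preprint, 2014.
- [SRFL] Scalable robust federated learning with provable security guarantees. Manuscript.
- S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

# A Robustness and Margin

*Proof of Proposition 6.1(a).* Fix $t$ and a rational $a\in[\alpha/(1+\alpha),\alpha]$. Let $G_-$, $G_+$ and $G$ be the convex hulls of $\phi(x)$ over $x\le t$, over $x>t$ and over all $x$.

The polytopes $(1-a)G_-+aG$ and $(1-a)G_++aG$ are disjoint. Otherwise they share a point represented by rational convex weights. Clearing denominators gives two inputs with the same $n$ and the same sum. In one, $(1-a)n$ clients are at most $t$, and in the other, $(1-a)n$ clients exceed $t$. No decoder is correct on both.

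A strictly separating linear functional $f$ satisfies
$$(1-a)\big(\min_{G_+}f-\max_{G_-}f\big)>a\big(\max_Gf-\min_Gf\big).$$
Scale $f$ to have oscillation 1 on $G$, and subtract the midpoint of the gap. This gives a test with margin at least $a/(2(1-a))\ge\alpha/2$. ∎

*Proof of Proposition 6.1(b).* The functions $K(\cdot,t)-K(1,t)$ span a space of dimension $k'\le k$. Choose points $p_1,\dots,p_{k'}$ maximizing the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the Lagrange basis $\lambda_j$ at these points satisfies $|\lambda_j|\le1$, and
$$K(x,t)=K(1,t)+\sum_j\big(K(p_j,t)-K(1,t)\big)\lambda_j(x).$$
Let $M=\lceil8k/\alpha\rceil$. Round the values $\lambda_j(x)$ and all coefficients to the nearest multiple of $1/M$. The resulting $\tilde K$ differs from $K$ by at most $2k/M\le\alpha/4$. Encode $x$ by the integers $M\tilde\lambda_j(x)$. Then $M^2\tilde K$ is an integer affine function of the encoding.

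Let $|H|\ge(1-\alpha)n\ge3n/4$. If all clients in $H$ exceed $t$, then
$$\sum_i\tilde K(x_i,t)\ge\tfrac34n\cdot\tfrac74\alpha-\alpha n\cdot\tfrac{17}{16}>0.$$
Likewise, the sum is negative if all clients in $H$ are at most $t$. Algorithm 1 therefore maintains $\mathrm{lo}\le\max_Hx_i$ and $\mathrm{hi}\ge\min_Hx_i$. ∎

# B Detailed Analysis of the Encodings

**Theorem B.1** (Theorem 6.1 Restated). *$k^*(b,\alpha)\le CL^3$.*

*Proof.* By antisymmetry of $A$, the test in (1) equals
$$\sum_{j<i}\rho^{i+j}\big[A(X_i,Y_j)-A(X_i,X_j)\big]+\sum_{i\le j}\rho^{i+j}\big[A(X_i,Y_j)-A(Y_i,Y_j)\big].$$
Since $X$ is odd and $Y$ is even, they have a first differing digit $l$. Every term with $\min(i,j)<l$ vanishes. The term $i=j=l$ is $\rho^{2l}A(X_l,Y_l)$. The remaining terms have total magnitude at most
$$2\rho^{2l}\big((1-\rho)^{-2}-1\big)<0.14\,\rho^{2l}.$$
Hence $\operatorname{sgn}(X-Y)K(x,t)\in[0.36\rho^{2l},\,1.14\rho^{2l}]$. Also, $X>Y$ exactly when $x>t$.

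If $r\ge2$, dividing by $1.14$ gives margin at least $\frac14\rho^{2(r-1)}=2^{8-10r}\ge2\alpha$. If $r=1$, the test is $A(X,Y)$, with margin $1/2\ge2\alpha$.

Finally, $r\ge\frac1{20}\log_2(1/\alpha)$ gives $m\le41L$. The dimension is $O(m^3)+1=O(L^3)$, and Proposition 6.1(b) applies. ∎

**Theorem B.2** (Theorem 6.3 Restated). *If $k^*(b,\alpha)=1$, then $\alpha\le2/(b-1)$. In contrast, $k^*(b,\,b^{-0.96}/120)\le2$.*

*Proof.* Let $k=1$. By Proposition 6.1(a), the test at $t$ rises by at least $\alpha$ from $t$ to $t+1$. It rises by a positive amount, at most 2, from $1$ to $b$. Since it is affine,
$$\frac{\phi(t+1)-\phi(t)}{\phi(b)-\phi(1)}\ge\frac\alpha2.$$
Summing over $t$ proves the first claim.

For the second claim, put $\theta=1/21$, $q=588$ and $g=q\theta^2=4/3$. For $j\ge0$ let $a_j(s)=\theta^j\sin(q^js)$ and $c_j(s)=\theta^j\cos(q^js)$. On $[0,1]$, define
$$\phi_1(s)=\sum_jc_j(s),\qquad\phi_2(s)=\tfrac34s+\sum_{i<j}a_i(s)c_j(s)+\tfrac12\sum_ja_j(s)c_j(s),$$
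$$F(s,t)=\phi_2(s)-\phi_2(t)-\big(\phi_1(s)-\phi_1(t)\big)\sum_ia_i(t).$$
All series converge absolutely, $|F|\le6$, and $F$ is affine in $(\phi_1(s),\phi_2(s))$. Expanding gives $F=\frac34(s-t)+\sum_{i,j}I_{ij}$, where
$$I_{ij}=\begin{cases}(a_i(s)-a_i(t))\,c_j(s),&i<j,\\[2pt]-a_i(t)\,(c_j(s)-c_j(t)),&i>j,\\[2pt]\frac12\theta^{2j}\sin(q^j(s-t))+\frac12(a_j(s)-a_j(t))(c_j(s)-c_j(t)),&i=j.\end{cases}$$

Let $u=|s-t|>0$ and $w_j=q^ju$. By the AM–GM inequality,
$$|(a_j(s)-a_j(t))(c_j(s)-c_j(t))|\le\theta^{2j}(1-\cos w_j).$$
The off-diagonal terms whose smaller index is $j$ have total magnitude at most $\frac{2\theta}{1-\theta}\theta^{2j}\min(2,w_j)$. Therefore
$$\operatorname{sgn}(s-t)F\ge\tfrac34u+\sum_j\theta^{2j}h(w_j),\qquad h(w)=\tfrac12(\sin w+\cos w-1)-\tfrac1{10}\min(2,w).$$
We use three bounds on $h$.

- For $0\le w\le1/2$, we have $h(w)\ge w/4$, since $\sin w+\cos w-1\ge w-w^2/2-w^3/6$.
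- For all $w\ge0$, we have $h(w)\ge-3/2$.
- For all $w\ge0$, we have $h(w)\ge-w/2$. On $[0,\pi/2]$ use $\sin w+\cos w\ge1$. On $[\pi/2,3]$ use $\sin w+\cos w-1\ge-\sqrt2(w-\pi/2)$. Beyond 3 use the previous bound.

Let $l\ge0$ be the least index with $w_l>1/2$. Apply these bounds to $j<l$, $j>l$ and $j=l$ respectively. Since $\theta^{2j}w_j=g^ju$ and $\theta^{2l}<2ug^l$,
$$\operatorname{sgn}(s-t)F\ge u\Big(\tfrac34+\tfrac14\sum_{j<l}g^j-\tfrac12g^l\Big)-\tfrac32\cdot\frac{\theta^{2l}}{440}\ge\Big(\tfrac14-\tfrac3{440}\Big)ug^l\ge\tfrac15ug^l.$$
Now $g>q^{0.04}$ and $q^l>1/(2u)$, so the last expression is at least $\frac1{10}(2u)^{0.96}$.

Place bucket $x$ at $x/b$ and the thresholds halfway between buckets, so that $2u\ge1/b$. Then $F/6$ gives margin $b^{-0.96}/60$, and Proposition 6.1(b) applies. ∎

# C Detailed Analysis of the Lower Bound

We use the standard facts (F1)–(F4) stated in Appendix D. The proof passes repeatedly to a principal submatrix on which a spectral potential is smaller.

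**Theorem C.1** (Theorem 6.2 Restated). *Let $\kappa\ge1000$, and let $W$ be an antisymmetric $N\times N$ matrix of rank at most $\kappa$ with $0<\gamma\le W(x,y)\le1$ for $x>y$. Then $\ln N\le C\sqrt\kappa\ln^3\kappa\,\ln(\kappa/\gamma)$. Consequently, $k^*(b,\alpha)\ge cL^2/\ln^8(2L)$.*

*Proof.* Set
$$\eta=1/\ln\kappa,\quad p=1-\eta,\quad\epsilon=\eta/100,\quad w=\lceil13\sqrt\kappa/\epsilon^2\rceil,\quad\beta=\epsilon\,16^{-w}.$$
Then $\kappa^\eta=e$. Also $\epsilon^{-\eta}\le e$, because $1/\epsilon\le\kappa$. For $S\subseteq[N]$, let $W_S$ be the principal submatrix on $S$ divided by $|S|$, and put
$$\Phi(S)=\|W_S\|_p^p.$$
If $|S|\ge2$, the Frobenius norm of $W_S$ lies in $[\gamma/2,1]$. Hence
$$\gamma/2\le\Phi(S)\le\kappa.\tag{2}$$

**Claim 1.** *If $|S|\ge2/\beta$, then some $S'\subseteq S$ has $|S'|\ge\beta|S|$ and $\Phi(S')\le(1-\eta/3)\Phi(S)$.*

*Proof of Claim 1.* We first factor the matrix. Work in the range of $W_S$, which has dimension at most $\kappa$. There the polar decomposition is $W_S=J\Sigma$, with $J$ orthogonal, $J^2=-I$ and $J\Sigma=\Sigma J$. Extend $\Sigma$ by zero off the range and put $z_x=\sqrt{|S|}\,\Sigma^{1/2}e_x$. For nonempty $T\subseteq S$, let $U_T$ be the average of $z_xz_x^\top$ over $x\in T$. Then
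$$W(x,y)=\langle z_x,Jz_y\rangle,\qquad U_S=\Sigma,\qquad\Phi(S)=\operatorname{tr}\Sigma^p.$$
Let $\tau=\operatorname{tr}\Sigma$, so that $\tau^p\le\Phi(S)$. If $Z$ has columns $z_x/\sqrt{|T|}$ for $x\in T$, then $W_T=Z^\top JZ$ and $U_T=ZZ^\top$. Hölder's inequality in (F4) gives
$$\Phi(T)\le\operatorname{tr}U_T^p.\tag{3}$$

Next we cover most of $S$ by pairs of sets with small entries between them. Let $\Gamma=\tau/\epsilon$, and discard the points with $\|z_x\|^2>\Gamma$. By Markov's inequality there are at most $\epsilon|S|$ of them.

While at least $\epsilon|S|$ points remain, apply Lemma D.2 to them. It returns disjoint sets $P,Q$, each of size at least $\beta|S|$, such that
$$\operatorname*{avg}_{x\in P,\,y\in Q}W(x,y)^2\le(13\Gamma/w)^2\le\epsilon^2\tau^2/\kappa.\tag{4}$$
Averaging over subsets lets us shrink both sets to size exactly $\lceil\beta|S|\rceil$ while keeping (4). Remove them and repeat. The resulting pairs cover at least $(1-2\epsilon)|S|$ points, so
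$$\operatorname*{avg}_{(P,Q)}U_{P\cup Q}\preceq\Sigma/(1-2\epsilon).\tag{5}$$

Fix one pair, and let $X=U_P$ and $Y=JU_QJ^\top$. The left side of (4) is $\operatorname{tr}XY=\|X^{1/2}Y^{1/2}\|_2^2$. By the power mean inequality,
$$\|X^{1/2}Y^{1/2}\|_p^p\le\kappa^{1-p/2}(\epsilon^2\tau^2/\kappa)^{p/2}=\kappa^\eta\epsilon^p\tau^p\le e^2\epsilon\,\Phi(S).$$
The matrix
$$\begin{pmatrix}X&X^{1/2}Y^{1/2}\\Y^{1/2}X^{1/2}&Y\end{pmatrix}$$
has the same nonzero eigenvalues as $X+Y$. Subtracting its off-diagonal part and using the triangle inequality in (F4) gives
$$\operatorname{tr}X^p+\operatorname{tr}Y^p\le\operatorname{tr}(X+Y)^p+2e^2\epsilon\,\Phi(S).$$
Put $V=(X+Y)/2$. Together with (3), this yields
$$\tfrac12\big(\Phi(P)+\Phi(Q)\big)\le2^{-\eta}\operatorname{tr}V^p+e^2\epsilon\,\Phi(S).\tag{6}$$

Since $J^2=-I$, we have $V+JVJ^\top=U_{P\cup Q}+JU_{P\cup Q}J^\top$. Concavity and orthogonal invariance give
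$$\operatorname{tr}V^p\le\operatorname{tr}\Big(\tfrac12\big(U_{P\cup Q}+JU_{P\cup Q}J^\top\big)\Big)^p.$$
Average this over the pairs. By concavity, monotonicity, (5) and $J\Sigma J^\top=\Sigma$, the average of $\operatorname{tr}V^p$ is at most $\Phi(S)/(1-2\epsilon)$. By (6), one of the extracted sets $S'$ therefore satisfies
$$\frac{\Phi(S')}{\Phi(S)}\le\frac{2^{-\eta}}{1-2\epsilon}+e^2\epsilon\le1-\frac\eta2+11\epsilon\le1-\frac\eta3.\qquad\square$$

Start from $S=[N]$ and apply Claim 1 until $|S|<2/\beta$. Every set produced has at least two points. By (2), the number $j$ of steps is at most $3\eta^{-1}\ln(2\kappa/\gamma)$. On stopping, $N<2\beta^{-(j+1)}$. Since $\ln(1/\beta)=O(\sqrt\kappa\ln^2\kappa)$, the first assertion follows.

Now take an $\alpha$-robust encoding of length $k$, with the tests $K$ from Proposition 6.1(a). For $x,y\in[b-1]$, set
$$W(x,y)=\tfrac12\big(K(x,y)-K(y,x)\big).$$
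This matrix satisfies the hypotheses with $\gamma=\alpha/2$ and $\kappa=\max(2k+2,1000)\le1000k$. Since $\ln(2\kappa/\alpha)\le C\ln\kappa\,\ln(1/\alpha)$, we obtain $L\le C\sqrt\kappa\ln^4\kappa$. Either $\kappa\ge L^2$ or $\ln\kappa\le2\ln L$. In both cases $k\ge cL^2/\ln^8(2L)$. ∎

# D Auxiliary Lemmas

Write $\|X\|_p^p$ for the sum of the $p$-th powers of the singular values of $X$. The following facts are classical.

- **(F1) Johnson–Lindenstrauss lemma.** Given $N\ge2$ unit vectors and $0<\xi<1$, some linear map into dimension $O(\xi^{-2}\log N)$ changes each pairwise inner product by at most $\xi$.
- **(F2) Hilbert's inequality.** For Euclidean vectors $a_i,a'_i$,
$$\Big|\sum_{i\ne j}\frac{\langle a_i,a'_j\rangle}{i-j}\Big|\le\pi\Big(\sum_i\|a_i\|^2\sum_i\|a'_i\|^2\Big)^{1/2}.$$
- **(F3) Sheppard's formula.** For unit vectors $a,a'$, a standard Gaussian vector has positive inner product with both with probability $\frac14+\frac1{2\pi}\arcsin\langle a,a'\rangle$.
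- **(F4) Schatten inequalities** (see Bhatia, 1997). For $0<p\le1$, we have $\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p$ and $\|XY\|_p\le\|X\|_{2p}\|Y\|_{2p}$. The map $X\mapsto\operatorname{tr}X^p$ is concave and monotone on positive semidefinite matrices.

The first lemma is the known upper bound on the approximate rank of greater-than. We include its short proof.

**Lemma D.1.** *For $m\ge1$ there is an antisymmetric $2^m\times2^m$ matrix $A$ of rank $O(m^3)$ with $A(a,a')\in[1/2,1]$ for $a>a'$.*

*Proof.* Index orthonormal vectors by binary strings. For an $m$-bit number $a$, let
$$f_a=\sum_{j=1}^me_{a_1\cdots a_j},\qquad f'_a=\sum_{j=1}^m(1-2a_j)\,e_{a_1\cdots a_{j-1}(1-a_j)}.$$
Both have squared norm $m$, and $\langle f_a,f'_{a'}\rangle=\operatorname{sgn}(a-a')$. Applying (F1) with $\xi=1/(3m)$ gives a matrix $A'$ of rank $O(m^3)$ that is entrywise within $1/3$ of this sign matrix. Take $A=\frac38(A'-A'^\top)$. ∎

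**Lemma D.2.** *Let $w\ge16$ be an integer and $T$ a finite ordered set with $|T|\ge2^w$. Suppose $W(x,y)=\langle z_x,Jz_y\rangle$ is antisymmetric and nonnegative for $x>y$, where $J$ is orthogonal, $\Gamma>0$ and $\|z_x\|^2\le\Gamma$. Then there are disjoint $P,Q\subseteq T$, each of size at least $16^{-w}|T|$, with*
$$\operatorname*{avg}_{x\in P,\,y\in Q}W(x,y)^2\le(13\Gamma/w)^2.$$

*Proof.* Take $h=2^w$ consecutive blocks of $T$, each of size $n_0=\lfloor|T|/h\rfloor\ge|T|/(2h)$. Let $\mu_{ij}$ be the average of $W$ between blocks $i$ and $j$. Applying (F2) to the block centroids gives
$$2\sum_{i>j}\frac{\mu_{ij}}{i-j}\le\pi h\Gamma,\qquad\text{while}\qquad\sum_{i>j}\frac1{i-j}=h\sum_{i=2}^h\frac1i\ge\frac{hw}2.$$
So there are blocks $P_0>Q_0$ between which $W$ is nonnegative and has average at most $\mu=\pi\Gamma/w$.

Using two new orthogonal coordinates, pad $z_x/\sqrt\Gamma$ for $x\in P_0$ and $-Jz_y/\sqrt\Gamma$ for $y\in Q_0$ to unit vectors. Their cross inner products remain $-W(x,y)/\Gamma$.

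Draw $w$ independent standard Gaussian vectors. Let $P\subseteq P_0$ and $Q\subseteq Q_0$ consist of the points whose unit vectors have positive inner product with all of them. By (F3), a pair $(x,y)$ survives with probability $4^{-w}f(x,y)^w$, where
$$f=1-\frac2\pi\arcsin\frac W\Gamma,\qquad 1-\frac W\Gamma\le f\le1-\frac{2W}{\pi\Gamma}.$$
Jensen's inequality gives $\operatorname{avg}f^w\ge(1-\pi/w)^w\ge e^{-4}$. Pointwise, $W^2f^w\le W^2e^{-2W/\mu}\le e^{-2}\mu^2$. Therefore
$$\mathbb E\Big[|P||Q|-\frac1{2e^2\mu^2}\sum_{P\times Q}W^2\Big]\ge\tfrac12e^{-4}\,4^{-w}n_0^2.$$
Choose an outcome in which the bracket is at least the right side. The average of $W^2$ on $P\times Q$ is then at most $2e^2\mu^2\le(13\Gamma/w)^2$. Since $|P|,|Q|\le n_0$, each set has size at least
$$\tfrac12e^{-4}4^{-w}n_0\ge8^{-w}|T|/220\ge16^{-w}|T|.\qquad∎$$
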